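# VARIATIONAL PRINCIPLES WITH LINEAR PERTURBATIONS, THE GENERALIZED CARISTI-LIKE CONDITION, AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear perturbations of lower semicontinuous functions on Banach spaces are considered. We determine the spaces in which such perturbations can enforce the generalized Caristi-like condition of Arutyunov and Zhukovskiy, which for convex functions is the Kurdyka–Łojasiewicz inequality. They are exactly the superreflexive spaces. In these spaces, every lower semicontinuous function that is bounded below and grows at least linearly has arbitrarily small linear perturbations satisfying the condition with a power function. The admissible exponents are found. Every other Banach space carries a convex function with compact domain none of whose linear perturbations satisfies the condition, and on the unit ball of a Baire typical equivalent norm no nonzero functional satisfies it. For functions on a bounded subset of an arbitrary Banach space, an integral sufficient condition is obtained. It is shown to be necessary for compact boxes in $c_0$.

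**Key words.** Stegall variational principle, Bishop–Phelps theorem, Caristi-like condition, Kurdyka–Łojasiewicz inequality, superreflexivity

**AMS subject classifications.** 58E30, 49J52, 46B20

## 1. Introduction.

Ekeland's variational principle [11] produces a minimizer by adding a nonsmooth term to a function. Two classical results achieve this with a linear term. The Bishop–Phelps theorem [4] does so for convex problems in every Banach space. The Stegall variational principle (SVP) (see [9, 20] and [17, section 5]) requires no convexity of the function and gives a *strong* minimum, that is, one to which all minimizing sequences converge. We recall the latter.

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B_X$. Functions denoted by $U$, $V$, or $W$ act from $X$ to $\mathbb R\cup\{+\infty\}$, are lower semicontinuous, and have nonempty domain $\operatorname{dom}U=\{U<+\infty\}$. A set $A\subset X$ is *dentable* if for each $r>0$ some $z\in A$ lies outside the closed convex hull of $\{x\in A:\|x-z\|\ge r\}$.

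SVP. *Let $C\subset X$ be a closed bounded convex set all of whose nonempty subsets are dentable. If $U$ is bounded below and $\operatorname{dom}U\subset C$, then $U-f$ has a strong minimum for some $f\in X^*$ of arbitrarily small norm.*

This conclusion holds for all closed bounded convex $C$ exactly when $X$ has the Radon–Nikodým property. It gives no quantitative information on the perturbed function. A condition that does give such information was introduced by Arutyunov and Zhukovskiy [1]. Let $\mathcal K$ be the class of nondecreasing functions $k:(0,+\infty)\to(0,+\infty)$ with $\int_0^1 d\tau/k(\tau)<+\infty$. Let $\gamma=\inf V$ be finite. We say that $V$ satisfies the *generalized Caristi-like condition* (generalized CLC) if, for some $m>\gamma$ and $k\in\mathcal K$,

$$\forall\,x:\ \gamma<V(x)\le m\quad\exists\,x'\ne x:\quad V(x')+k(V(x)-\gamma)\|x'-x\|\le V(x).\tag{1.1}$$

THEOREM 1.1 (see [1, Theorem 2.2]). *Under the generalized CLC, for every $x$ with $V(x)\le m$ there is a minimizer $\bar x$ of $V$ such that*
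$$\|x-\bar x\|\le\int_0^{V(x)-\gamma}\frac{d\tau}{k(\tau)}.$$

For convex $V$, condition (1.1) is, up to a constant factor in $k$, the inequality
$$\operatorname{dist}(0,\partial V(x))\ge k(V(x)-\gamma),\qquad \gamma<V(x)\le m.$$
This is the Kurdyka–Łojasiewicz inequality with a concave desingularizing function, a basic assumption in the convergence theory of descent methods (see [2, 5]). It holds for convex functions on the line that attain their minimum [1, Proposition 2.8], but it can fail for a smooth convex function on the plane [5, section 4.3]. In finite dimensions this failure is unstable: by Alexandrov's theorem, almost every small linear perturbation of a coercive convex function grows quadratically at its minimizer.

We ask in which Banach spaces linear perturbations can always enforce the generalized CLC. Let $\Omega(U)$ be the interior of the set of $f\in X^*$ for which $U-f$ is bounded below. Thus $f\in\Omega(U)$ if and only if

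$$U(x)-f(x)\ge r\|x\|-A\quad\forall\,x\in X\tag{1.2}$$

for some $r>0$ and $A\in\mathbb R$. In particular, $\Omega(U)=X^*$ if $U$ is bounded below and has bounded domain. Put
$$\mathcal C(U)=\{f\in\Omega(U):\ U-f\text{ satisfies the generalized CLC}\}.$$
Recall that $X$ is *superreflexive* if and only if it has an equivalent uniformly convex norm (see [19]). Our main result is the following.

THEOREM 1.2. *The following assertions are equivalent.*

(a) *$X$ is superreflexive.*

(b) *There is $q\ge2$ such that, for every $U$, the functionals $f$ for which $U-f$ satisfies the generalized CLC with $k(\tau)=a\tau^{1-1/q}$ for some $a>0$ are dense in $\Omega(U)$.*

(c) *$\mathcal C(U)\neq\emptyset$ for every convex $U$ with compact domain.*

(d) *On the closed unit ball of every equivalent norm, some nonzero continuous linear functional satisfies the generalized CLC.*

Thus neither reflexivity of the space nor compactness of the domain is sufficient. Moreover, if each function has one good perturbation, with $k$ depending on the function, then a single exponent serves all functions.

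The implication (a)$\Rightarrow$(b) is essentially known. It is a dual form of the results of Fabian [12] and Borwein and Preiss [8] on points of Lipschitz and Hölder smoothness of convex functions, combined with [1, Proposition 2.6]. The main point is the converse. Necessary conditions on the space are known for second-order smoothness of convex functions; see [7, 12] and the recent characterization by martingale type 2 in [21]. Such results do not apply to (c) and (d), for two reasons. First, $k$ is not prescribed. Second, the generalized CLC does not imply differentiability of the conjugate function. For instance, the norm of $\ell_1$ is nowhere Fréchet differentiable, yet every finitely supported functional satisfies (1.1) on the ball of $c_0$ with a constant $k$.

In section 2, we express the generalized CLC through one-sided second differences of the conjugate function. Section 3 contains the positive results, including a principle for bounded sets in arbitrary Banach spaces. In section 4, we treat nonsuperreflexive spaces and prove Theorem 1.2. In section 5, we find all admissible exponents in (b) and show that the integral conditions of section 3 are sharp. Section 6 discusses the size of $\mathcal C(U)$ and the role of the assumptions.

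## 2. A criterion for the generalized Caristi-like condition.

Let $U^*(f)=\sup_x(f(x)-U(x))$. This convex function is continuous on $\Omega(U)$. For a convex function $G$ that is finite near $f\in X^*$, set
$$\Delta_\varphi G(f)=G(f+2\varphi)-2G(f+\varphi)+G(f),\qquad \omega_G(f,t)=\sup_{\|\varphi\|\le t}\Delta_\varphi G(f).$$
The function $\omega_G(f,\cdot)$ is nonnegative and nondecreasing. For convex $G_1$ and $G_2$ we have

$$\omega_{G_1+G_2}\ge\omega_{G_1}.\tag{2.1}$$

We will also use the following observation. Suppose that a convex function $G:X^*\to\mathbb R$ has at every point a subgradient in a closed convex set $C\subset X$. Then $G$ is a supremum of affine functions with slopes in $C$. Hence $G=U^*$ for a convex $U$ with $\operatorname{dom}U\subset C$.

LEMMA 2.1. *Let $f\in\Omega(U)$. Suppose that $V=U-f$ satisfies* (1.1) *with some $m>\gamma$ and a positive nondecreasing function $k$, not necessarily in $\mathcal K$. Then for all sufficiently small $t>0$,*

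$$0<\tau<\omega_{U^*}(f,t)\quad\Longrightarrow\quad k(\tau)\le3t.\tag{2.2}$$

*Proof.* We may assume that $f=0$ and $\gamma=0$. Put $G=V^*$, so that $G(0)=0$. Let $t$ be small, and take $\varphi$ with $\|\varphi\|\le t$ and $\Delta_\varphi G(0)>\tau$. For each $\varepsilon>0$, Ekeland's principle applied to $V-2\varphi$ with slope $t$ gives a point $x$ such that $2\varphi(x)-V(x)\ge G(2\varphi)-\varepsilon$ and

$$V(x)-V(x')\le3t\|x-x'\|\quad\forall\,x'\in X.\tag{2.3}$$

Since $G(\varphi)\ge\varphi(x)-V(x)$, we obtain $\Delta_\varphi G(0)\le V(x)+\varepsilon$. So $V(x)>\tau$ when $\varepsilon$ is small.

Fix $x_0$ with $V(x_0)<m$. By (2.3) and (1.2),
$$V(x)\le V(x_0)+3t\big(\|x_0\|+(V(x)+A)/r\big).$$
Hence $V(x)\le m$ for all $t$ below a bound independent of $\tau$, $\varphi$, and $\varepsilon$. Comparing (1.1) with (2.3), we get $k(\tau)\le k(V(x))\le3t$. ∎

THEOREM 2.2. *Let $f\in\Omega(U)$. If $f\in\mathcal C(U)$, then*

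$$\int_0^{t_0}\frac{\omega_{U^*}(f,t)}{t^2}\,dt<+\infty\quad\text{for some }t_0>0.\tag{2.4}$$

*If $U$ is convex, then the converse also holds.*

*Proof.* Normalize as above and write $\omega(t)=\omega_G(0,t)$. Note that $\omega(t)\to0$ as $t\to0$. If (1.1) holds with $k\in\mathcal K$, then (2.2) and Fubini's theorem give, for small $t_0$,
$$\int_0^{t_0}\frac{\omega(t)}{t^2}\,dt\le\int_0^{\omega(t_0)}\int_{k(\tau)/3}^{\infty}\frac{dt}{t^2}\,d\tau=3\int_0^{\omega(t_0)}\frac{d\tau}{k(\tau)}<+\infty.$$

Conversely, let $V$ be convex and let (2.4) hold. Define
$$k(\tau)=\tfrac12\inf\{t\in(0,t_0]:\ \omega(t)\ge\tau\},$$
where the infimum of the empty set is $t_0$. This function is positive and nondecreasing. Since $\omega(t)\ge\tau$ for $2k(\tau)<t\le t_0$, we have
$$\int_0^1\frac{d\tau}{2k(\tau)}=\frac1{t_0}+\int_0^1\int_{2k(\tau)}^{t_0}\frac{dt}{t^2}\,d\tau\le\frac1{t_0}+\int_0^{t_0}\frac{\omega(t)}{t^2}\,dt.$$
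Thus $k\in\mathcal K$.

Suppose that no $x'$ as in (1.1) exists for a point $x$ with $\tau=V(x)\in(0,+\infty)$. Then $x$ minimizes $V+k(\tau)\|\cdot-x\|$. By the sum rule, there is $\varphi\in\partial V(x)$ with $\|\varphi\|\le k(\tau)$. We have $G(\varphi)=\varphi(x)-\tau$ and $G(2\varphi)\ge2\varphi(x)-\tau$. Hence $\omega(k(\tau))\ge\tau$, which gives the contradiction $2k(\tau)\le k(\tau)$. ∎

## 3. Generalizations of the Stegall variational principle.

The positive results rest on subtracting a uniformly convex function before applying the SVP. This is a primal version of the argument in [8].

LEMMA 3.1. *Let $C\subset X$ be closed, bounded, and convex. Let $\Phi:X\to\mathbb R$ be convex and Lipschitz on bounded sets, and suppose that*
$$\delta(r):=\inf\Big\{\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}2\Big):\ x,y\in C,\ \|x-y\|\ge r\Big\}>0\quad\forall\,r>0.$$
*Let $U$ be bounded below and $\operatorname{dom}U\subset C$. Then, for a dense set of $f\in X^*$, the function $V=U-f$ has a minimizer $\bar x$, and for some $\lambda>0$*

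$$V(x)-V(\bar x)\ge\lambda\,\frac{\delta(r)}r\,\|x-\bar x\|\quad\text{whenever } x\in C,\ \ 0<r\le\|x-\bar x\|.\tag{3.1}$$

*Proof.* For $z\in C$ and $\varphi\in\partial\Phi(z)$, the function
$$E(x)=\Phi(x)-\Phi(z)-\varphi(x-z)$$
is convex and nonnegative, and $E(z)=0$. For $x\in C$ with $\|x-z\|=r$, it follows that
$$E(x)\ge E(x)+E(z)-2E((x+z)/2)\ge\delta(r).$$
By convexity,

$$E(x)\ge\frac{\delta(r)}r\|x-z\|\quad\text{for }x\in C,\ \|x-z\|\ge r.\tag{3.2}$$

Let $\emptyset\ne A\subset C$ and $r>0$. Choose $z\in A$ with $\Phi(z)>\sup_A\Phi-\delta(r)/2$. By (3.2), $\varphi(x-z)\le-\delta(r)/2$ for all $x\in A$ with $\|x-z\|\ge r$. Thus $A$ is dentable.

Since $U$ can be replaced by $U-f_0$, it suffices to find $f$ of arbitrarily small norm. Given $\lambda>0$, the SVP provides $g$ with $\|g\|\le\lambda$ such that $U-\lambda\Phi-g$ has a minimizer $\bar x\in C$. Take $z=\bar x$, $\varphi\in\partial\Phi(\bar x)$, and $f=g+\lambda\varphi$. Then $\|f\|=O(\lambda)$ and $V(x)-V(\bar x)\ge\lambda E(x)$. Now (3.1) follows from (3.2). ∎

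For $q\ge2$, call a norm *$q$-convex* if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. Pisier's theorem [18] states that every superreflexive space has an equivalent $q$-convex norm for some $q$.

THEOREM 3.2. *Let $X$ have an equivalent $q$-convex norm. Then for every $U$, the functionals $f$ for which $U-f$ satisfies the generalized CLC with $k(\tau)=a\tau^{1-1/q}$ for some $a>0$ are dense in $\Omega(U)$.*

*Proof.* Let $f_0\in\Omega(U)$. By (1.2), a fixed closed ball $C$ contains the sets $\{U-f\le\inf(U-f)+1\}$ for all $f$ near $f_0$. So we may replace $U$ by $+\infty$ outside $C$ and use $m=\gamma+1$.

Let $\Phi$ be the $q$th power of the $q$-convex norm. Then $\delta(r)\ge cr^q$ for some $c>0$ (see [6]). By Lemma 3.1, for a dense set of $f$ there is $b>0$ such that $V(x)-\gamma\ge b\|x-\bar x\|^q$ on $C$. Hence (1.1) holds with $x'=\bar x$ and $k(\tau)=b^{1/q}\tau^{1-1/q}$. ∎

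We now turn to bounded sets in arbitrary Banach spaces. A *tree* in a convex set $C$ is a family of points $x_v\in C$, indexed by the words of length $|v|\le n$ in the letters $+$ and $-$, such that $x_{v\pm}=x_v\pm d_v$ for $|v|<n$. In other words, it is a finite dyadic martingale. Let $c:X\to\mathbb R_+$ be even, with $c(0)=0$. The *$c$-cost* of the tree is
$$\sum_{|v|<n}2^{-|v|}c(d_v).$$
The next lemma is a standard device of martingale theory (cf. [18, 19]).

LEMMA 3.3. *All trees in $C$ have $c$-cost at most $A$ if and only if there is a convex function $\psi:C\to[0,A]$ such that*

$$\tfrac12\big(\psi(x+d)+\psi(x-d)\big)\ge\psi(x)+c(d)\quad\text{whenever }x\pm d\in C.\tag{3.3}$$

*Proof.* Summing (3.3) over a tree with weights $2^{-|v|}$ bounds its cost by $A$. Conversely, let $A-\psi(x)$ be the supremum of the costs of trees with root $x$. Trees with roots $x+d$ and $x-d$ can be brought to equal height by adding zero increments, and then joined at $x$. This proves (3.3). A bounded midpoint convex function is convex. ∎

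Let $N(C,\varepsilon)$ be the supremum of the costs of trees in $C$ when $c(d)=1$ for $\|d\|\ge\varepsilon$ and $c(d)=0$ otherwise. It measures the expected number of jumps of size at least $\varepsilon$ that a dyadic martingale can make in $C$.

THEOREM 3.4. *Let $C$ be a closed bounded convex subset of an arbitrary Banach space $X$, and suppose that*

$$\int_0^1\log\big(1+N(C,\varepsilon)\big)\,d\varepsilon<+\infty.\tag{3.4}$$

*Then $\mathcal C(U)$ is dense in $X^*$ for every $U$ that is bounded below and has $\operatorname{dom}U\subset C$.*

*Proof.* For $j\ge1$, put $N_j=1+N(C,2^{-j})$. Since $N(C,\cdot)$ is nonincreasing, (3.4) implies $\sum2^{-j}\log N_j<+\infty$. Lemma 3.3 gives convex functions $\psi_j:C\to[0,1]$ such that
$$\psi_j(z)+\psi_j(w)-2\psi_j((z+w)/2)\ge1/N_j\quad\text{if }\|z-w\|\ge2\cdot2^{-j}.$$
We regularize them in the usual way (cf. [13]):
$$\Phi_j(x)=\inf_{z\in C}\big(2^{-j}\psi_j(z)+\|x-z\|\big),\qquad\Phi=\sum_{j\ge1}2^{-j}\Phi_j.$$
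These functions are convex and 1-Lipschitz on $X$.

For $x\in C$ we have $\Phi_j(x)\le2^{-j}$, so the infimum may be restricted to $\|x-z\|\le2\cdot2^{-j}$. Put $r_j=6\cdot2^{-j}$. If $x,y\in C$ and $\|x-y\|\ge r_j$, then the corresponding points $z,w$ satisfy $\|z-w\|\ge2\cdot2^{-j}$. Using $(z+w)/2$ in the definition of $\Phi_j((x+y)/2)$, we obtain
$$\Phi_j(x)+\Phi_j(y)-2\Phi_j((x+y)/2)\ge2^{-j}/N_j.$$
Thus Lemma 3.1 applies to $\Phi$, with $\delta(r_j)\ge\delta_j:=4^{-j}/N_j$.

Take $f$, $\bar x$, and $\lambda$ from that lemma. For $x\in C$ and each $j$, either $\|x-\bar x\|<r_j$ or (3.1) holds with $r=r_j$. Therefore
$$\|x-\bar x\|\le D(V(x)-\gamma),\qquad D(\tau):=\inf_j r_j\Big(1+\frac\tau{\lambda\delta_j}\Big).$$
As in [1, Proposition 2.6] and [5, section 4.2], set $k(\tau)=\tau/D(\tau)$. This function is finite, because $D(\tau)\ge\tau/\lambda$. It is positive and nondecreasing, and (1.1) holds with $x'=\bar x$. Finally, $D(\tau)\le2r_j$ for $\tau\le\lambda\delta_j$, so
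$$\int_0^{\lambda\delta_1}\frac{d\tau}{k(\tau)}\le\sum_j2r_j\log\frac{\delta_j}{\delta_{j+1}}\le\sum_j2r_j\log(4^{j+1}N_{j+1})<+\infty.\qquad∎$$

Condition (3.4) can be checked by means of metric entropy. Let $n(S,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ with centers in $S$ that cover $S$.

COROLLARY 3.5. *Let $S\subset X$ be a nonempty compact set such that*

$$\int_0^1\log\big(1+\log n(S,\varepsilon)\big)\,d\varepsilon<+\infty.\tag{3.5}$$

*Then its closed convex hull $C$ satisfies* (3.4). *Hence $\mathcal C(U)$ is dense in $X^*$ whenever $\operatorname{dom}U\subset S$.*

*Proof.* Let $S\subset RB_X$, and let $z_1,\dots,z_n$ be the centers of a cover with $n=n(S,\varepsilon)$. For $x\in C$, put
$$\psi(x)=\min\Big\{\sum p_i\log(np_i):\ p_i\ge0,\ \sum p_i=1,\ \Big\|x-\sum p_iz_i\Big\|\le\varepsilon\Big\}.$$
This is a convex function with values in $[0,\log n]$.

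Suppose that $x\pm d\in C$ and $\|d\|\ge2\varepsilon$. The minimizers $p^\pm$ corresponding to $x\pm d$ satisfy $\|p^+-p^-\|_1\ge2\varepsilon/R$. Pinsker's inequality, applied to $p^\pm$ and their midpoint, gives
$$\tfrac12\big(\psi(x+d)+\psi(x-d)\big)-\psi(x)\ge\tfrac18\|p^+-p^-\|_1^2\ge\frac{\varepsilon^2}{2R^2}.$$
By Lemma 3.3, $N(C,2\varepsilon)\le2R^2\varepsilon^{-2}\log n(S,\varepsilon)$. ∎

For example, (3.5) holds for balls of Hölder spaces regarded as subsets of $C([0,1]^d)$, since there $\log n(S,\varepsilon)$ grows polynomially in $1/\varepsilon$ (see [15]).

## 4. The generalized Caristi-like condition in nonsuperreflexive spaces.

In this section, $X$ is not superreflexive. By a theorem of James [14] (see also [19, Chapter 11]), for every $n$ there are $x_1,\dots,x_n\in B_X$ and $\varphi_1,\dots,\varphi_n\in B_{X^*}$ such that

$$\varphi_l(x_i)=\tfrac12\quad\text{for }i\ge l,\qquad\varphi_l(x_i)=0\quad\text{for }i<l.\tag{4.1}$$

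To make the integral (2.4) diverge, we need large second differences at many scales. A fixed direction cannot supply them, because the slope of a Lipschitz convex function along a line is monotone and bounded. The next lemma finds a suitable direction for each scale. The function used in it is the conjugate of a multiple of the entropy on the simplex spanned by the points $x_i$.

LEMMA 4.1. *Let $R>0$, $\beta\ge9$, and $n\ge e^{(2R+1)\beta}$. With $x_i$ as in* (4.1), *put*
$$L(f)=\frac1\beta\log\Big(\frac1n\sum_{i=1}^ne^{\beta f(x_i)}\Big).$$
*Then $\omega_L(f,t)\ge t/4$ whenever $\|f\|\le R$ and $9/\beta\le t\le1$.*

*Proof.* Put $s=\beta t/2$ and
$$\mu_i=\frac{e^{\beta f(x_i)}}{\sum_je^{\beta f(x_j)}}.$$
Then $\sum\mu_i=1$ and $\mu_i\le e^{2R\beta}/n\le e^{-s}$. Let $l$ be the largest index for which $a:=\sum_{i\ge l}\mu_i\ge e^{-s}$. By maximality, $a\le2e^{-s}$. It follows from (4.1) that
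$$\Delta_{t\varphi_l}L(f)=\frac1\beta\log\frac{1-a+ae^{2s}}{(1-a+ae^s)^2}\ge\frac1\beta\log\frac{e^s}9=\frac t2-\frac{\log9}\beta\ge\frac t4.$$
In the last step we used $\log9<9/4$. ∎

LEMMA 4.2. *Let $\eta:(0,1]\to(0,+\infty)$ tend to zero at zero. There is a convex function $U$ with compact domain in $B_X$ such that $0\le U\le1$ on its domain, $U^*$ is Fréchet differentiable, and for every $R>0$ there is $t(R)>0$ with*

$$\omega_{U^*}(f,t)\ge t\,\eta(t)\quad\text{for }\|f\|\le R,\ \ 0<t\le t(R).\tag{4.2}$$

*Proof.* Choose $1\ge t_1>t_2>\cdots$ tending to zero so that $\eta\le8^{-j}/4$ on $(0,t_j]$. Let $L_j$ be the function of Lemma 4.1 with
$$R=j,\qquad\beta_j=9/t_{j+1},\qquad n_j=\lceil e^{(2j+1)\beta_j}\rceil.$$
Let $C_j$ be the convex hull of the points used in $L_j$, and set
$$G=\sum_{j\ge1}8^{-j}L_j,\qquad C=\sum_{j\ge1}8^{-j}C_j.$$
The set $C\subset B_X$ is convex and compact. Each $L_j$ is convex, vanishes at zero, and has its derivative in $C_j$. The series of derivatives converges uniformly, so $G$ is Fréchet differentiable with derivative in $C$. Hence $G=U^*$ for a convex $U$.

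We have
$$\max_{C_j}f-(2j+2)\le\max_{C_j}f-\frac{\log n_j}{\beta_j}\le L_j(f)\le\max_{C_j}f.$$
Since $\sum(2j+2)8^{-j}<1$, it follows that $\max_Cf-1\le G(f)\le\max_Cf$. Passing to conjugates, we see that $\operatorname{dom}U=C$ and $0\le U\le1$ on $C$.

Finally, let $\|f\|\le R\le j$ and $t\in[t_{j+1},t_j]$. By (2.1) and Lemma 4.1,
$$\omega_G(f,t)\ge8^{-j}t/4\ge t\eta(t).\qquad∎$$

A function that is bounded below and has bounded domain always satisfies (1.1) with a linear function $k(\tau)=a\tau$: take any $x'$ with $V(x')-\gamma\le(V(x)-\gamma)/2$. The next theorem shows that in a nonsuperreflexive space linear perturbations guarantee nothing better than this trivial estimate.

THEOREM 4.3. *Let $X$ be nonsuperreflexive. Let $k_0$ be a positive nondecreasing function with $k_0(\tau)/\tau\to+\infty$ as $\tau\to0$. There is a convex function $U$ with compact domain such that, for every $f\in X^*$,*

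(i) *$U-f$ has a strong minimum;*

(ii) *$U-f$ does not satisfy the generalized CLC;*

(iii) *$U-f$ does not satisfy* (1.1) *with $k=ak_0$ for any $a>0$ and $m>\gamma$.*

*Proof.* Put $\kappa(t)=\inf_{0<\tau\le t}k_0(\tau)/\tau$, and apply Lemma 4.2 with
$$\eta(t)=\max\{1/\log(2/t),\ \kappa(t)^{-1/2}\}.$$
Every minimizer of $U-f$ is a subgradient of the differentiable function $U^*$ at $f$. So the minimizer is unique, and compactness of the domain gives (i).

By (4.2), the integral (2.4) diverges for every $f$. Theorem 2.2 gives (ii).

For small $t$, the number $\tau=t\eta(t)/2$ is less than both $t$ and $\omega_{U^*}(f,t)$. At the same time,
$$k_0(\tau)\ge\kappa(t)\tau\ge t\sqrt{\kappa(t)}/2.$$
Since $\kappa(t)\to+\infty$, this contradicts (2.2) for $k=ak_0$, and (iii) follows. ∎

We next show that this behavior is typical for unit balls. The equivalent norms on $X$, with the topology of uniform convergence on $B_X$, form a Baire space. Passing to the dual norm is a homeomorphism onto the space of equivalent dual norms on $X^*$.

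THEOREM 4.4. *Let $X$ be nonsuperreflexive. There is a dense $G_\delta$ set of equivalent norms $|\cdot|$ on $X$ with the following property. For every $f\in X^*\setminus\{0\}$, neither the restriction of $f$ to the ball $\{|x|\le1\}$ nor the function $\frac12|\cdot|^2-f$ satisfies the generalized CLC.*

*Proof.* Call a bounded set $A\subset X^*$ *singular* for a convex function $G$ if $A$ is empty or
$$\int_0^1\inf_{f\in A}\omega_G(f,t)\,\frac{dt}{t^2}=+\infty.$$
We first cover the unit sphere of $X^*$ by countably many sets that are singular for one seminorm.

Put $\eta(t)=1/\log(2/t)$. Let $W_0$ be the function given by Lemma 4.2, and let $Y$ be the closed linear span of its domain. The space $Y$ is separable. Choose a dense sequence $(e_j)_{j\ge1}$ in its unit sphere, with each term repeated infinitely often. The unit sphere of $X^*$ is the union of the sets
$$A_0=\{f:\|f\|=1,\ f|_Y=0\},\qquad A_j=\{f:\|f\|=1,\ |f(e_j)|\ge1/j\},\quad j\ge1.$$

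For $j\ge1$, let $Z_j$ be the kernel of a functional of norm one that equals $1$ at $e_j$. The space $Z_j$ is not superreflexive. Let $W_j$ be the function given by Lemma 4.2 in $Z_j$. For $j\ge0$, put
$$H_j(f,r)=\sup_{x\in\operatorname{dom}W_j}\big(f(x)+(1-W_j(x))r\big).$$
This function is sublinear in $(f,r)$ and nondecreasing in $r$. For $r>0$ it equals $r+rW_j^*(f/r)$, where $f$ is restricted to $Z_j$ if $j\ge1$. Define
$$P_0(f)=H_0(f,\|f\|),\qquad P_j(f)=H_j(f,|f(e_j)|),\quad j\ge1.$$
All $P_j$ are sublinear and weak\* lower semicontinuous, and $|P_j(f)|\le2\|f\|$. We claim that $A_j$ is singular for $P_j$.

Let $j\ge1$, $f\in A_j$, and $r=|f(e_j)|$. A functional $\varphi\in Z_j^*$ of norm at most $t$ extends to a functional on $X$ that vanishes at $e_j$ and has norm at most $2t$. For this extension,
$$\Delta_{r\varphi}P_j(f)=r\,\Delta_\varphi W_j^*(f/r).$$
Since $1/j\le r\le1$, (4.2) gives $\omega_{P_j}(f,2t)\ge t\eta(t)/j$ for small $t$, uniformly on $A_j$.

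Now let $f\in A_0$ and $\|\varphi\|\le t\le1/4$. By continuity, there is $s\in[1/2,2]$ with $\|f+2s\varphi\|=s$. Then $2\|f+s\varphi\|\le1+s$. Put $u=(2\varphi,1)$ and $v=(0,1)$. Since $f$ vanishes on $Y$,
$$\begin{aligned}\Delta_{s\varphi}P_0(f)&\ge sH_0(u)+H_0(v)-H_0(su+v)\\&\ge\tfrac12\big(H_0(u)+H_0(v)-H_0(u+v)\big)=\tfrac12\Delta_\varphi W_0^*(0).\end{aligned}$$
The first inequality uses monotonicity in $r$. The second uses sublinearity and the identity $su+v=\frac12(u+v)+(s-\frac12)u+\frac12v$. Thus $\omega_{P_0}(f,2t)\ge t\eta(t)/2$ for small $t$, uniformly on $A_0$. The claim is proved.

The function
$$P(f)=\sum_{j\ge0}2^{-j}\big(P_j(f)+P_j(-f)\big)$$
is a continuous, weak\* lower semicontinuous seminorm. By (2.1), all $A_j$ are singular for $P$.

Let $\mathcal R$ be the set of equivalent norms $|\cdot|$ such that all $A_j$ are singular for the dual norm $|\cdot|_*$. This set is dense. Indeed, for any equivalent norm and any $\varepsilon>0$, the norm $|\cdot|_*+\varepsilon P$ is dual to a member of $\mathcal R$. For nonempty $A_j$ and fixed $t$, the quantity $\inf_{f\in A_j}\omega_{|\cdot|_*}(f,t)$ depends continuously on the norm. By Fatou's lemma, the integral defining singularity is lower semicontinuous in the norm. Hence $\mathcal R$ is a $G_\delta$ set.

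Take a norm in $\mathcal R$. By homogeneity, the integral of $\omega_{|\cdot|_*}(f,t)/t^2$ diverges at zero for every $f\ne0$. The function $|\cdot|_*$ is the conjugate of the indicator function of the ball, so Theorem 2.2 gives the first assertion.

The conjugate of $\frac12|\cdot|^2$ is $G=\frac12|\cdot|_*^2$. Put $g_i=|f+i\varphi|_*$ and $\bar g=(g_0+g_2)/2\ge g_1$. Then
$$\Delta_\varphi G(f)\ge\bar g^2-g_1^2\ge\tfrac14g_0(g_0-2g_1+g_2).$$
So $\omega_G(f,t)\ge\frac14|f|_*\,\omega_{|\cdot|_*}(f,t)$, and Theorem 2.2 gives the second assertion. ∎

*Proof of Theorem* 1.2. Pisier's theorem and Theorem 3.2 show that (a) implies (b). Assertion (b) implies (c). Applied to the indicator function of a ball, it also implies (d). If (a) fails, then (c) fails by Theorem 4.3 and (d) fails by Theorem 4.4. ∎

*Remark* 4.5. In a reflexive space, the norms that are locally uniformly convex together with their duals form a residual set (see [10, section II.4 and Chapter VII]). Thus, in a reflexive nonsuperreflexive space, for a typical norm all the functions $\frac12|\cdot|^2-f$ with $f\ne0$ are continuously differentiable, have a strong minimum, and violate the Kurdyka–Łojasiewicz inequality at it.

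## 5. Sharpness of the variational principles.

**5.1. The exponent.** The assumption of Theorem 3.2 is necessary for each $q$. For $q=2$, this is closely related by duality to the results of [21].

THEOREM 5.1. *Let $q\ge2$. Suppose that for every convex $U$ with relatively compact domain there are $f\in X^*$ and $a>0$ such that $U-f$ satisfies the generalized CLC with $k(\tau)=a\tau^{1-1/q}$. Then $X$ has an equivalent $q$-convex norm.*

*Proof.* Let $p=q/(q-1)$. Denote by $\mathcal G$ the class of convex functions $G:X^*\to\mathbb R$ for which some compact convex subset of $B_X$ contains a subgradient of $G$ at every point. Put
$$s(G,f)=\sup_{t>0}t^{-p}\omega_G(f,t).$$
By the hypothesis and Lemma 2.1, each $G\in\mathcal G$ has a point $f$ with $\omega_G(f,t)\le(3t/a)^p$ for small $t$. Since also $\omega_G(f,t)\le2t$, we have $s(G,f)<+\infty$ at this point.

We claim that there is $M>0$ such that every $G\in\mathcal G$ has a point $f\in B_{X^*}$ with $s(G,f)\le M$. Otherwise, choose $G_j\in\mathcal G$ with $G_j(0)=0$ and $s(G_j,f)>4^jj^{p-1}$ for all $f\in B_{X^*}$. The function
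$$G(f)=\sum_{j\ge1}2^{-j}jG_j(f/j)$$
belongs to $\mathcal G$. By (2.1), for all $j\ge\|f\|$,
$$s(G,f)\ge2^{-j}j^{1-p}s(G_j,f/j)>2^j.$$
Hence $s(G,f)=+\infty$ for every $f$, a contradiction.

Now take finitely many points $x_v\in B_X$ and numbers $u_v$. Put
$$G_\beta(f)=\frac1\beta\log\sum_ve^{\beta(f(x_v)-u_v)},\qquad G_\infty(f)=\max_v\big(f(x_v)-u_v\big).$$
Choose $f_\beta\in B_{X^*}$ with $s(G_\beta,f_\beta)\le M$, and let
$$E(\varphi)=G_\beta(f_\beta+\varphi)-G_\beta(f_\beta)-G_\beta'(f_\beta)\varphi.$$
Then $E(\varphi)-2E(\varphi/2)\le M\|\varphi/2\|^p$ and $2^jE(2^{-j}\varphi)\to0$. Summation gives $E(\varphi)\le M\|\varphi\|^p/(2^p-2)$.

As $\beta\to\infty$, the functions $G_\beta$ converge uniformly to the weak\* continuous function $G_\infty$. So a weak\* cluster point $f\in B_{X^*}$ of the functionals $f_\beta$ satisfies
$$G_\infty(f+\varphi)+G_\infty(f-\varphi)-2G_\infty(f)\le M'\|\varphi\|^p\quad\forall\,\varphi,$$
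where $M'=2M/(2^p-2)$. Let $v$ be any index minimizing $u_v-f(x_v)$. Bound the first term on the left from below using an index $w$, and the second using $v$. Taking the supremum over $\varphi$, we obtain

$$\big(u_w-f(x_w)\big)-\big(u_v-f(x_v)\big)\ge b\|x_w-x_v\|^q\quad\forall\,w,\tag{5.1}$$

where $b>0$ depends only on $M$ and $q$.

Apply this to a tree $(x_v)$ in $B_X$. Define $c_v=0$ at the leaves and
$$c_v=\|d_v\|^q+\tfrac12(c_{v+}+c_{v-})$$
at the other nodes. Put $u_v=-bc_v/2$, and choose a minimizing word $v$ of greatest length. If $v$ is not a leaf, averaging (5.1) over $w=v\pm$ gives $\frac b2\|d_v\|^q\ge b\|d_v\|^q$. Then $d_v=0$ and both words $v\pm$ are minimizing, contrary to the choice of $v$. So $v$ is a leaf and $u_v=0$. Taking the root for $w$ in (5.1), we get $c_\emptyset\le4/b$.

Thus all trees in $B_X$ have cost at most $4/b$ for $c(d)=\|d\|^q$. Lemma 3.3 gives a bounded convex function $\psi$ on $B_X$ satisfying (3.3). After symmetrizing and subtracting a constant, we may assume that $\psi$ is even and $\psi(0)=0$. Then, for some $A>0$,
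$$\|x\|^q\le\psi(x)\le A\|x\|\quad\text{on }B_X.$$
The function $\psi$ is continuous in the interior of $B_X$. Hence $K=\{\psi\le2^{-q}\}\subset\frac12B_X$ is the closed unit ball of an equivalent norm $|\cdot|$.

Let $x\pm d\in K$, and put $\sigma=\|d\|^q/A\le1$. By convexity and (3.3),
$$\psi((1+\sigma)x)\le(1-\sigma)\psi(x)+\sigma\psi(2x)\le2^{-q}-\|d\|^q+\sigma A=2^{-q}.$$
Therefore $|x|\le1/(1+\sigma)\le1-\|d\|^q/(2A)$, and the norm $|\cdot|$ is $q$-convex. ∎

No exponent below $1/2$ is possible in Theorem 1.2(b). To see this, take $U(se)=s^2$ on a line $\mathbb Re$ and $U=+\infty$ elsewhere. Theorems 3.2 and 5.1 therefore determine all admissible exponents. For example, in $L_r(0,1)$ with $1<r<\infty$, the least one is $1-1/\max\{2,r\}$.

**5.2. The integral conditions.** We do not claim that (3.4) is necessary for every set $C$. However, both (3.4) and (3.5) are necessary for the following family of sets.

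PROPOSITION 5.2. *Let $a_1\ge a_2\ge\cdots>0$ tend to zero, and let $C=\{x\in c_0:|x_n|\le a_n\ \forall\,n\}$. The following assertions are equivalent.*

(i) *$\sum a_n/n<+\infty$.*

(ii) *Condition* (3.5) *holds for $S=C$.*

(iii) *Condition* (3.4) *holds.*

(iv) *$\mathcal C(U)$ is dense in $\ell_1$ for every $U$ with $\operatorname{dom}U\subset C$.*

(v) *$\mathcal C(U)\ne\emptyset$ for every convex $U$ with $\operatorname{dom}U\subset C$.*

*Proof.* Let $\nu(\varepsilon)$ be the number of indices with $a_n>\varepsilon$. Then
$$\log n(C,\varepsilon)\le\nu(\varepsilon)\log(1+a_1/\varepsilon),\qquad\int_0^\infty\log(1+\nu(\varepsilon))\,d\varepsilon=\sum a_n\log(1+1/n).$$
So (i) implies (ii). Corollary 3.5 and Theorem 3.4 give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv), and (iv) implies (v).

Suppose that (i) fails. Put $U(x)=\sum4x_n^2/(na_n)$ on $C$ and $U=+\infty$ elsewhere. Then $U^*(f)=\sum h_n(f_n)$, where the functions $h_n$ are convex and
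$$h_n(s)=na_ns^2/16\quad\text{for }|s|\le8/n.$$
Fix $f\in\ell_1$. For small $t$, the interval $[1/t,2/t]$ contains at least $1/(2t)$ integers, and $\sum_{n\ge1/t}|f_n|\le1/2$. Hence it contains an index $n$ with $|f_n|\le t$. For this index, $|f_n|+2t\le8/n$. Varying only the $n$th coordinate, we obtain
$$\omega_{U^*}(f,t)\ge na_nt^2/8\ge t\,a_{\lfloor2/t\rfloor}/8.$$
So the integral (2.4) diverges for every $f$, and (v) fails. ∎

## 6. Some applications and examples.

**6.1. The size of the set of good perturbations.** In the SVP the good perturbations form a residual set. For the generalized CLC this is not so.

PROPOSITION 6.1. *If $\dim X\ge2$, then there is a convex function $U$ with bounded domain for which $\mathcal C(U)$ is of the first category.*

*Proof.* Let $Z\subset X$ be a plane. By [5, section 4.3], there is a finite convex function on $Z$ with a compact set of minimizers that violates the Kurdyka–Łojasiewicz inequality, and hence the generalized CLC. Restrict it to a large disk, and let $g$ be the conjugate of the restriction. The function $g$ is Lipschitz on $Z^*$. By Theorem 2.2, the integral of $\omega_g(0,t)/t^2$ diverges at zero.

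Take a dense sequence $(z_j)$ in $Z^*$, and define $U$ by
$$U^*(f)=\sum_{j\ge1}2^{-j}\big(g(f|_Z-z_j)-g(-z_j)\big).$$
By (2.1) and the Hahn–Banach theorem, $\int_0^1\omega_{U^*}(f,t)t^{-2}dt=+\infty$ whenever $f|_Z$ is one of the $z_j$. These functionals are dense in $X^*$. By Fatou's lemma, the set on which the integral is infinite is a $G_\delta$ set. By Theorem 2.2, it is disjoint from $\mathcal C(U)$. ∎

The set $\mathcal C(U)$ can also be small in measure. There is an equivalent norm on $\ell_2$ that is Fréchet differentiable only on an Aronszajn null set [16]. Take this norm for $U^*$. It is Gâteaux differentiable outside an Aronszajn null set (see [3, Chapter 6]). At a point $f\in\mathcal C(U)$ of Gâteaux differentiability, the minimizer of $U-f$ is unique. It is then strong by Theorem 1.1, so $U^*$ is Fréchet differentiable at $f$. Hence $\mathcal C(U)$ is Aronszajn null.

Nevertheless, countably many convex functions can be treated by one perturbation.

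PROPOSITION 6.2. *Let $X$ be superreflexive, and let $U_1,U_2,\dots$ be convex functions with bounded domains. Then $\bigcap_j\mathcal C(U_j)$ is dense in $X^*$.*

*Proof.* Choose $c_j>0$ so that the Lipschitz constants of $c_jU_j^*$ have a finite sum. The function $G=\sum c_j(U_j^*-U_j^*(0))$ is convex, Lipschitz, and weak\* lower semicontinuous on bounded sets. By the Krein–Šmulian theorem, $G=U^*$ for a convex $U$ with bounded domain. The set $\mathcal C(U)$ is dense by Theorem 1.2. It is contained in every $\mathcal C(U_j)$ by (2.1) and Theorem 2.2. ∎

**6.2. The role of the assumptions.** The first example shows that the growth condition (1.2) cannot be omitted from Theorem 3.2.

*Example* 6.3. Let $U(x)=\sum x_n^2/n$ on $\ell_2$. The only minimizer is zero, while the unit coordinate vectors form a minimizing sequence. By Theorem 1.1, $U$ does not satisfy the generalized CLC. If $U-f$ attains its minimum, then it differs from a translate of $U$ by a constant. Hence no linear perturbation of $U$ satisfies the generalized CLC. ∎

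The point $x'$ in (1.1) need not be close to $x$. The second example shows that this feature of the condition of [1] is essential for nonconvex functions. Theorem 3.2 becomes false, even in Hilbert space, if (1.1) is replaced by the gradient inequality.

*Example* 6.4. On $L_2(0,1)$, consider the continuously differentiable function
$$U(x)=\int_0^1\Big(\frac{x(t)^2}2-10\cos x(t)\Big)dt.$$
Here $\Omega(U)$ is the whole space. For $c\in\mathbb R$, all critical points of the function $s\mapsto s^2/2-10\cos s-cs$ lie in $[c-10,c+10]$. Take $s_1\in(c-2\pi,c]$ with $\sin s_1=1$. The derivative is positive at $s_1$ and negative at $s_1+\pi$. So its first zero to the right of $s_1$, denoted by $\sigma(c)$, is a critical point that is not a global minimizer. The function $\sigma$ is Borel.

Given $f\in L_2(0,1)$, pointwise minimization gives a minimizer $\bar x$ of $V=U-f$. Replace $\bar x(t)$ by $\sigma(f(t))$ for $t\in(0,1/n)$. This produces critical points $x_n\to\bar x$ of $V$ with $V(x_n)>\gamma$ and $V(x_n)\to\gamma$. Thus, for every $f$ and every positive $k$, the inequality $\|\nabla V(x)\|\ge k(V(x)-\gamma)$ fails arbitrarily close to the minimum. By Theorem 3.2, the generalized CLC nevertheless holds with $k(\tau)=a\sqrt\tau$ for a dense set of $f$. ∎

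## REFERENCES

[1] A. V. Arutyunov and S. E. Zhukovskiy, *Variational principles in analysis and existence of minimizers for functions on metric spaces*, SIAM J. Optim., 29 (2019), pp. 994–1016.

[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, Providence, RI, 2000.

[4] E. Bishop and R. Phelps, *The support functionals of a convex set*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 27–35.

[5] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[6] J. Borwein, A. Guirao, P. Hájek, and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., 137 (2009), pp. 1081–1091.

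[7] J. Borwein and D. Noll, *Second order differentiability of convex functions in Banach spaces*, Trans. Amer. Math. Soc., 342 (1994), pp. 43–81.

[8] J. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[9] J. Bourgain, *On dentability and the Bishop–Phelps property*, Israel J. Math., 28 (1977), pp. 265–271.

[10] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[12] M. Fabian, *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. (3), 51 (1985), pp. 113–126.

[13] G. Grelier and M. Raja, *On uniformly convex functions*, J. Math. Anal. Appl., 505 (2022), 125442.

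[14] R. C. James, *Some self-dual properties of normed linear spaces*, in Symposium on Infinite Dimensional Topology, Ann. of Math. Stud. 69, Princeton University Press, Princeton, NJ, 1972, pp. 159–175.

[15] A. N. Kolmogorov and V. M. Tikhomirov, *$\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces*, Amer. Math. Soc. Transl. Ser. 2, 17 (1961), pp. 277–364.

[16] J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math., 112 (1999), pp. 1–27.

[17] R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[18] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20 (1975), pp. 326–350.

[19] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, Cambridge, 2016.

[20] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), pp. 171–176.

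[21] Z. Wang, *Second-Order Differentiability of Convex Functions in Infinite Dimensions*, preprint, arXiv:2612.00623, 2026.
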